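# Doubly Exponential Formulation Size and Conditional Hardness of Robust Assortment Optimization Under Ranking-Based Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm with $n$ products and sales data from $M$ past assortments seeks the assortment with the best worst-case revenue over all ranking-based choice models that fit the data. Sturt (2025) solved this problem in polynomial time for each fixed $M$, with a polynomial of degree about $2^M$. We ask whether that degree is necessary. For every large fixed $M$, we prove unconditionally that exact linear and semidefinite formulations in which the sales data enter only the objective have worst-case size $n^{\Theta(2^M)}$. For arbitrary algorithms, we show that $M$ past assortments can encode $2^{M-7}$-SUM. The problem is therefore W[1]-hard, and the degree is $\Theta(2^M)$ if $k$-SUM requires time $n^{\Omega(k)}$. Under the Weak Exponential Time Hypothesis, with $M$ part of the input, the degree cannot be lowered to $O(2^{(1-\varepsilon)M})$ even for data written in unary. The hardness results already hold for deciding whether any assortment is guaranteed to beat the best past one.

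<div align="center">"Multum in parvo" (much in little) – Latin proverb</div>

## 1. Introduction

Many retailers change their assortments rarely, so their sales records cover only a few of the assortments they could offer. Such records leave customer preferences largely undetermined. One might hope that they at least make planning easy, since little data should support only simple conclusions. This paper measures how quickly that hope fades as past assortments accumulate.

### 1.1. The Robust Optimization Problem

Farias et al. (2013) proposed judging an assortment by its lowest expected revenue over all distributions of customer rankings that explain past sales. Sturt (2025) gave the first algorithms for maximizing this quantity. He showed that an optimal assortment always lies in a collection of at most $(n+2)^{2^M}$ candidates, determined by the prices and the past assortments. Evaluating every candidate takes polynomial time for fixed $M$. He proved a similar result for the optimistic problem, which maximizes best-case revenue.

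Each additional past assortment doubles the degree of this polynomial, and the known lower bounds do not explain why. Sturt's Theorem 2 gives past assortments for which exponentially many candidates in $M$ are needed. That example is compatible with a running time of $2^{O(M)}\mathrm{poly}(n)$. Aouad et al. (2018) prove strong inapproximability when the distribution of rankings is known, but a few past assortments generally do not identify that distribution. The lower bounds of Lu et al. (2026) concern sample size in a different robust model. We know of no earlier result that rules out even a degree independent of $M$.

### 1.2. Main Questions

One route to a faster method is to shorten the list of candidates, or to replace it by a single convex program.

**Question 1.** *Can a sharper structural theorem, or a linear or semidefinite formulation, reduce the exponent $2^M$?*

A negative answer would leave room for methods of other kinds.

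**Question 2.** *For fixed $M$, can any algorithm for the robust or optimistic problem have a much smaller degree?*

Finally, hardness might come only from prices and sales counts with many digits.

**Question 3.** *Does the doubly exponential dependence persist when the numbers are written in unary?*

### 1.3. Contributions

Our answers rest on one construction (Proposition 1). With $d+6$ past assortments, it separates the customers into as many as $2^d$ segments. The firm chooses a price threshold for each segment. The data leave just enough ambiguity for the worst-case model to test linear equations among these thresholds.

1. We answer Question 1 without any complexity assumption. For every large fixed $M$, exact linear and semidefinite formulations with the sales data in the objective can require size $n^{\Omega(2^M)}$, and size $O(n^{2^M+M})$ always suffices (Theorem 1). Candidate lists that do not depend on the sales data can also require $n^{\Omega(2^M)}$ members (Corollary 2).
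2. For Question 2, we reduce $k$-SUM to the robust and optimistic problems with $\log_2 k+O(1)$ past assortments (Theorem 2). Both problems are W[1]-hard. If $k$-SUM requires time $n^{\Omega(k)}$, then both of Sturt's algorithms have optimal degree up to a constant factor.
3. For Question 3, we prove strong NP-hardness with $M\le\log_2 n+6$. Under the Weak Exponential Time Hypothesis, the base 2 in the degree $2^M$ is optimal for algorithms that take $M$ as part of the input, even on unary data (Theorem 3).

Reductions that compress an instance into a logarithmic parameter are known for edge clique cover (Cygan et al. 2016) and high-multiplicity bin packing (Jansen et al. 2025). Their consequences were stated under the Exponential Time Hypothesis. Refutations of that hypothesis were announced in 2026 (see MIT Hardness Group et al. 2026), and nothing here assumes it.

Several tools are borrowed. Testing a sum with two opposing scenarios is standard in robust optimization (Kouvelis and Yu 1997). Encoding consistency constraints as digits follows Pătraşcu and Williams (2010) and Abboud et al. (2014). Theorem 1 applies the main theorem of Lee et al. (2015), and lifted parity systems were used for extension complexity by Göös et al. (2018). Theorem 3 uses the routing method of Marx (2010) with the networks of Beneš (1964), as in Curticapean et al. (2024). What is new is the realization of these problems by sales data from logarithmically many assortments.

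We give the setting in §2 and the construction in §3. Sections 4–6 answer the three questions, and §7 lists open problems. The proofs are in Appendices A–D.

*Notation and Terminology.* We identify a string $c\in\{0,1\}^d$ with the set of positions at which it equals 1, and call it a *code*. A customer *accepts* a product if she ranks it above the no-purchase option. We specify a ranking by listing the accepted products in order.

## 2. Problem Setting

The products $1,\dots,n$ have distinct positive prices $r_i$. Every assortment also contains the no-purchase option $0$, with $r_0=0$, which we omit when describing assortments. A choice model $\lambda$ is a distribution over rankings of $\{0,\dots,n\}$. Each customer takes her highest-ranked available option, and $\mathscr R^\lambda(S)$ is the expected revenue of assortment $S$.

The past assortments are $S_1,\dots,S_M$, and $v_{m,i}$ is the fraction of customers who chose $i$ from $S_m$. Let $\mathcal U(v)$ be the set of models that reproduce $v$ exactly. This is Sturt's case $\eta=0$. Let $\mathcal V=\{v:\mathcal U(v)\ne\emptyset\}$. For $v\in\mathcal V$, the robust problem is

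$$\Phi(v)=\max_S\ \min_{\lambda\in\mathcal U(v)}\mathscr R^\lambda(S).\tag{RO}$$

The *improvement problem* is to decide whether

$$\Phi(v)>\max_m r^\top v_m,\tag{IMP}$$

and the optimistic problem is

$$\max_S\ \max_{\lambda\in\mathcal U(v)}\mathscr R^\lambda(S).\tag{OO}$$

We use two results of Sturt (2025, Theorem 1, Lemma 3 and Proposition 1), both for fixed prices and past assortments. First, a collection of at most $(n+2)^{2^M}$ assortments contains an optimum of (RO) for every $v\in\mathcal V$. Second, there are a set $\mathcal L\subseteq S_1\times\dots\times S_M$ and numbers $\rho_{\mathbf i}(S)$, independent of $v$, such that for all $v\in\mathcal V$,

$$\min_{\lambda\in\mathcal U(v)}\mathscr R^\lambda(S)=\max\Big\{v^\top\alpha:\ \sum_{m}\alpha_{m,i_m}\le\rho_{\mathbf i}(S)\ \text{ for all }\mathbf i\in\mathcal L\Big\}.\tag{1}$$

Equation (1) is the dual of his linear program.

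## 3. Embedding Cycle Systems in Sales Data

### 3.1. Cycle Systems

Customer segments will be named by codes, and products will be shared by groups of segments. The groups must have the following form.

**Definition 1.** A partition of $V\subseteq\{0,1\}^d$ is *readable* if there is a decision tree, querying one bit at a time, in which two codes of $V$ reach the same leaf exactly when they lie in the same block. The *core* of a block $B$ is $\operatorname{core}(B)=\bigcap_{c\in B}c$.

**Lemma 1.** *The blocks of a readable partition have a linear order $\preceq$ such that $c\in B'$ and $\operatorname{core}(B)\subseteq c$ imply $B\preceq B'$.*

The same observation underlies the acyclic matchings of Forman (2000).

**Definition 2.** A *cycle system of dimension $d$* consists of:

- a nonempty set $V\subseteq\{0,1\}^d$;
- two readable partitions $\mathcal E_1,\mathcal E_2$ of $V$ into pairs, where the codes in each pair differ in exactly one bit;
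- a readable partition $\mathcal G$ of $V$, with a nonempty finite list $X_G\subseteq\mathbb Z$ for each $G\in\mathcal G$.

Its *cycles* are the connected components of the graph on $V$ with edges $\mathcal E_1\cup\mathcal E_2$. Write $G(c)$ for the block containing $c$. A *solution* is a choice of $x_G\in X_G$ for each $G$ such that

$$\sum_{c\in K}(-1)^{|c|}x_{G(c)}=0\qquad\text{for every cycle }K.\tag{2}$$

The reflected Gray code shows that one cycle can cover the whole cube.

**Lemma 2.** *For $d\ge1$ and $V=\{0,1\}^d$, there are pairings $\mathcal E_1,\mathcal E_2$ as in Definition 2 with only one cycle.*

In $k$-SUM, one must choose an integer from each of $k$ nonempty lists so that the total is zero. For $k=2^d$, this is a cycle system of dimension $d$. Use Lemma 2, let $\mathcal G$ consist of singletons, and multiply the list indexed by $c$ by $(-1)^{|c|}$.

### 3.2. The Embedding

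Our main technical result is that (RO) can optimize a linear objective over the solutions of any cycle system. The prices encode the system and the sales data encode the objective.

**Proposition 1.** *Consider a cycle system of dimension $d$ whose list entries have absolute value less than an integer $W$. One can construct $3|V|+|\mathcal G|+\sum_G|X_G|$ products with distinct positive integer prices, $d+6$ past assortments, positive integers $P,T$ and $Q>|\mathcal G|$, and an affine map $y\mapsto v(y)$ with the following properties. Let*

$$\mathcal Y=\Big\{y=(y_{G,x})_{G\in\mathcal G,\,x\in X_G}\ge0:\ \sum_G\max_{x\in X_G}y_{G,x}\le Q-1\Big\}.$$

*For every $y\in\mathcal Y$:*

*(a) $v(y)\in\mathcal V$, and every past assortment has revenue at most $(T-1)/P$.*

*(b) If the system has a solution, then $P\,\Phi(v(y))=T+\max\{\sum_Gy_{G,x_G}:x\text{ is a solution}\}$.*

*(c) If it has no solution, then $P\,\Phi(v(y))\le T-1$.*

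*Moreover, $Pv(y^*)$ is integral for an explicit $y^*\in\mathcal Y$. The prices and $P,Q,T$ are bounded by a fixed polynomial in $|V|W$.*

One more past assortment turns this into an instance of the improvement problem.

**Corollary 1.** *With one additional product and $d+7$ past assortments, one obtains an instance in which (IMP) holds exactly when the system has a solution. The prices and sales counts are integers bounded by a fixed polynomial in $|V|W$. The answer can be read from any optimal assortment for (RO).*

### 3.3. Overview of Proof of Proposition 1

Every product receives a code, and past assortment $j$ offers the products whose code contains $j$. The no-purchase rates of these $d$ assortments show that segment $c$ accepts only products whose code is contained in $c$. Lemma 1 then lets us identify, block by block, which segments bought which products.

Some customers in each segment accept only expensive fallback products. The others, called *flexible*, may also accept cheaper products that represent list entries. The data reveal the flexible mass of each pair in $\mathcal E_1\cup\mathcal E_2$, but not of each segment. The worst-case model can therefore shift flexible mass between the even and odd segments of a cycle.

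Choosing $x_G$ corresponds to choosing the cheapest offered product of block $G$. Loyal customers are calibrated so that, without a shift, all choices earn the same up to the bonus $y$. A shift lowers revenue unless (2) holds.

## 4. Answer to Question 1

The sales data appear only in the objective of (1). The same is true of Sturt's mixed-integer program for nested past assortments. We consider all linear and semidefinite programs with this property.

**Definition 3.** Fix the prices and past assortments. A *formulation of size $\kappa$* consists of a set $\mathcal F=\{u:A_0+\sum_iu_iA_i\succeq0\}$, where the $A_i$ are symmetric $\kappa\times\kappa$ matrices, and an affine map $\alpha$, such that

$$\Phi(v)=\max_{u\in\mathcal F}v^\top\alpha(u)\qquad\text{for every }v\in\mathcal V,$$

with the maximum attained. It is *linear* if the matrices are diagonal, so that $\mathcal F$ is described by $\kappa$ linear inequalities.

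A formulation may depend on the prices and past assortments in any way, and it need not be efficiently constructible.

**Theorem 1.** *For fixed $M$, there is always a linear formulation of size $O(n^{2^M+M})$. Conversely, there are absolute constants $\gamma>0$ and $M_0$ such that the following holds. For every $M\ge M_0$ and all sufficiently large $n$, there are prices for at most $n$ products and at most $M$ past assortments for which every formulation has size at least $n^{\gamma2^M}$.*

The upper bound converts any candidate list into a formulation. The lower bound therefore also limits structural theorems.

**Corollary 2.** *For the prices and past assortments in the lower bound of Theorem 1, any collection that contains an optimal assortment for every $v\in\mathcal V$ has at least $n^{\gamma2^M-M-1}$ members.*

To prove Theorem 1, we use Proposition 1 to turn a formulation into a semidefinite description of the solution polytope of a $2^{M-6}$-SUM instance. We choose the lists so that this polytope has no small description.

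## 5. Answer to Question 2

We now allow arbitrary algorithms. Solving (RO) or (OO) may mean computing either the optimal value or an optimal assortment. Let $\Lambda$ be the largest bit length of an input number.

**Theorem 2.** *Let $k=2^d$ with $d\ge1$. An instance of $k$-SUM with $n_0$ numbers reduces in polynomial time to (IMP) with at most $d+7$ past assortments, and to (OO) with at most $d+4$. Both instances have at most $n_0+4k+1$ products. Consequently:*

*(a) Fix $M\ge8$ and $e\ge1$. If (IMP), (RO) or (OO) with at most $M$ past assortments can be solved in time $n^e\,\mathrm{poly}(\Lambda)$, then $2^{M-7}$-SUM can be solved in time $n_0^e\,\mathrm{poly}(\Lambda)$.*

*(b) All three problems are W[1]-hard with parameter $M$.*

By (a), a degree of $o(2^M)$ for any of these problems would give a degree of $o(k)$ for $k$-SUM. By (b), no algorithm runs in time $f(M)\,\mathrm{poly}(n,\Lambda)$ for a computable $f$ unless FPT = W[1].

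The optimistic problem needs its own construction, because there the choice model cooperates with the firm. That construction stores the list entries in the sales counts.

## 6. Answer to Question 3

We call an instance *unary* if its prices, population size and sales counts are integers written in unary. We use the Weak Exponential Time Hypothesis (MIT Hardness Group et al. 2026) in the following form.

**Assumption 1 (Weak ETH).** *There is no $\varepsilon>0$ such that 3-SAT with $N$ clauses can be solved in time $2^{O(N^{1-\varepsilon})}$.*

**Theorem 3.** *(a) (IMP) is NP-hard on unary instances with $M\le\log_2n+6$.*

*(b) Let Assumption 1 hold, and let $A\ge1$ and $0<\varepsilon<1$ be constants. No algorithm solves (IMP) or (RO) on all unary instances of length $L$ in time*

$$2^{2^{AM}}\cdot L^{A\,2^{(1-\varepsilon)M}}.$$

*The same holds for (OO) with numbers written in binary.*

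Sturt's algorithms run in time $L^{O(2^M)}$, so under Assumption 1 the base 2 cannot be lowered. The proof replaces the single long cycle of $k$-SUM by many cycles of length four, each of which tests only a few bits.

## 7. Conclusion and Future Research

A few past assortments can distinguish exponentially many customer segments, and worst-case reasoning can tie together the firm's decisions for all of them. This forces an exponent of order $2^M$ on candidate lists and on the formulations of Definition 3. It also gives conditional lower bounds for arbitrary algorithms.

Several questions remain. We have not determined the best constant $\gamma$, and our bounds say little about very small $M$. For fixed $M$ and unary data, we do not rule out a degree such as $2^M/M$. Our instances also offer products in exponentially many different combinations of past assortments, so they do not settle the complexity of more regular sales histories.

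---

# Technical Proofs

## Appendix A. Proofs of Technical Results from §3

### A.1. Proof of Lemma 1

Order the leaves from left to right, with answer 0 to the left of answer 1. Let $B\ne B'$, and let $j$ be the bit queried where their paths separate. If $B$ follows answer 1, then $j\in\operatorname{core}(B)$, while $j\notin c$ for all $c\in B'$. So if $\operatorname{core}(B)\subseteq c\in B'$, then $B$ follows answer 0 and precedes $B'$. ∎

### A.2. Proof of Lemma 2

Let $\mu_1$ flip bit 1. Let $\mu_2$ flip the bit after the first 1 among positions $1,\dots,d-1$, or flip bit $d$ if there is no such 1. Both maps are involutions. Their pairings are readable: scan from left to right and skip the bit to be flipped, whose position is determined by the earlier bits.

We prove connectivity by induction, the case $d=1$ being immediate. For $d\ge2$, contract each $\mu_1$-pair $\{0z,1z\}$ to $z\in\{0,1\}^{d-1}$. The $\mu_2$-edge at $1z$ becomes the $\mu_1$-edge at $z$. The $\mu_2$-edge at $0z$ becomes the $\mu_2$-edge at $z$. The contracted graph is connected by induction, and hence so is the original. ∎

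### A.3. Proof of Proposition 1

Write $E_a(c)$ for the pair of $\mathcal E_a$ containing $c$, and $K(c)$ for the cycle containing $c$.

**Products.** Number the blocks of $\mathcal G$ as $G_1,\dots,G_g$ in the order of Lemma 1, and set $b_{G_i}=3|V|+W+2W(g-i)$.

| Product | One for each | Code | Price |
|---|---|---|---|
| tag $t_c$ | $c\in V$ | $c$ | see below |
| links $\ell^+_{a,E}$, $\ell^-_{a,E}$ | $a\in\{1,2\}$, $E\in\mathcal E_a$ | $\operatorname{core}(E)$ | see below |
| list product $p_{G,x}$ | $G\in\mathcal G$, $x\in X_G$ | $\operatorname{core}(G)$ | $b_G+x$ |
| fallback $h_G$ | $G\in\mathcal G$ | $\operatorname{core}(G)$ | $b_G+W$ |

The $3|V|$ tags and links receive the prices $1,\dots,3|V|$ in any order. The products of block $G$ have prices in $(b_G-W,b_G+W]$. These intervals are disjoint, lie above $3|V|$, and are higher for earlier blocks. Define

$$Q=1+\sum_G\sum_{x\in X_G}(b_G+x),\qquad P=(2W+3)Q|V|,\qquad T=Q\sum_{c\in V}\big(2b_{G(c)}+2W+1\big).$$

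All these numbers are polynomially bounded in $|V|W$.

**Reference populations.** We scale probabilities by $P$ and speak of masses of customers. Fix $y\in\mathcal Y$. For $x\in X_G$, let $x^+$ be the next larger entry of $X_G$, or $W+1$ if there is none. Put $y_{G,W+1}=0$ and

$$w_{G,x}=\frac{Q|G|(x^+-x)+y_{G,x}-y_{G,x^+}}{b_G+x}.$$

This is positive because $y_{G,x^+}\le Q-1$. By telescoping,

$$\sum_{x'\in X_G,\ x'\ge x}w_{G,x'}(b_G+x')=Q|G|(W+1-x)+y_{G,x}.\tag{3}$$

We set $y_{G,W}=-Q|G|$, so that (3) also holds for $x=W$.

Given a number $\theta_K\in[-1,1]$ for each cycle, let

$$\pi_c=Q\big(1+(-1)^{|c|}\theta_{K(c)}\big).\tag{4}$$

The model $\lambda^\theta$ has the following customers.

- For each $c$, mass $\pi_c$ ranks $t_c,\ \ell^+_{1,E_1(c)},\ \ell^+_{2,E_2(c)}$, then the list products of $G(c)$ from cheapest to most expensive, then $h_{G(c)}$.
- For each $c$, mass $2Q-\pi_c$ ranks $t_c,\ \ell^-_{1,E_1(c)},\ \ell^-_{2,E_2(c)},\ h_{G(c)}$.
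- For each $(G,x)$, mass $w_{G,x}$ accepts only $p_{G,x}$.
- The remaining mass accepts nothing.

The remaining mass is nonnegative, since (3) gives $\sum_{G,x}w_{G,x}\le2WQ|V|+Q$.

**Past assortments.** The following table gives the $d+6$ past assortments and their sales under $\lambda^\theta$. Sales that are not listed are zero.

| Row | Products offered | Sales |
|---|---|---|
| 1 | all | $2Q$ of each tag; $w_{G,x}$ of each $p_{G,x}$ |
| 2 | for each $j\le d$: those whose code contains $j$ | as in row 1, for the offered products |
| 3 | all except list products | $2Q$ of each tag |
| 4 | all fallbacks | $2Q\lvert G\rvert$ of each $h_G$ |
| 5 | for each $a\in\{1,2\}$: all $\ell^\pm_{a,E}$ | $2Q$ of each offered link |
| 6 | all list products and all $\ell^+_{a,E}$ | $w_{G,x}$ of each $p_{G,x}$; $2Q$ of each $\ell^+_{1,E}$ |

Row 2 holds because every product accepted after $t_c$ has its code contained in $c$. Rows 5 and 6 hold because paired codes have opposite parity, so $\pi_c+\pi_{c'}=2Q$ for every pair $\{c,c'\}$.

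The sales are independent of $\theta$ and affine in $y$. Dividing by $P$ defines $v(y)$, and every $\lambda^\theta$ lies in $\mathcal U(v(y))$.

**Claim 1.** *Let $\lambda\in\mathcal U(v(y))$ be arbitrary. Call the customers with first choice $t_c$ segment $c$, and call those with first choice $p_{G,x}$ loyal to $p_{G,x}$. Their masses are $2Q$ and $w_{G,x}$. Call a segment customer flexible if she buys a product in row 6. Then:*

*(i) segment $c$ accepts only products whose code is contained in $c$;*

*(ii) every segment customer accepts a fallback;*

*(iii) the flexible mass of segment $c$ has the form (4) for some $\theta$.*

*Proof.* The masses follow from row 1. In each assortment of rows 2 and 3, the customers whose first choice is offered account for all sales. No other customer accepts any product of that assortment. For row 2, this gives (i). For row 3, it shows that only segment customers accept links or fallbacks.

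Each assortment in rows 4 and 5 sells $2Q|V|$ in total, which is the total mass of the segments. Every segment customer therefore buys in each of these assortments. This gives (ii).

Fix $a$, and consider its assortment in row 5. Order $\mathcal E_a$ by Lemma 1. By (i), a customer from a segment in $E$ buys a link of some pair $E'\preceq E$. The segments in $E$ have mass $4Q$, and the two links of $E$ sell $4Q$. The customers of the first pair thus account for all sales of its links. By induction along the order, the same holds for every pair. In particular, mass exactly $2Q$ from the segments in $E$ buys a link with superscript $+$.

These buyers accept a product of row 6, so they are flexible. Summed over $\mathcal E_a$, their mass is $Q|V|$. The total flexible mass is also $Q|V|$, because every loyal customer buys in row 6 and the other sales there total $Q|V|$. The two sets of customers therefore coincide.

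Hence the flexible masses satisfy $\pi_c+\pi_{c'}=2Q$ on every pair of $\mathcal E_1\cup\mathcal E_2$. The quantity $(-1)^{|c|}(\pi_c/Q-1)\in[-1,1]$ is then constant on each cycle, which gives (iii). ∎

**A revenue identity.** Let $x_G\in X_G\cup\{W\}$ for each $G$, and let $\pi$ be given by (4). Define

$$\Psi(x,\theta)=\sum_c\Big[\pi_c\big(b_{G(c)}+x_{G(c)}\big)+(2Q-\pi_c)\big(b_{G(c)}+W\big)\Big]+\sum_G\Big[Q|G|(W+1-x_G)+y_{G,x_G}\Big].$$

Each cycle has equally many even and odd codes. Expanding therefore gives

$$\Psi(x,\theta)=T+\sum_Gy_{G,x_G}+Q\sum_K\theta_K\sum_{c\in K}(-1)^{|c|}x_{G(c)}.\tag{5}$$

**Upper bound.** Let $S$ be any assortment. Let $x_G$ be the least $x$ with $p_{G,x}\in S$, or $W$ if there is none. Under $\lambda^\theta$, the first kind of customer in segment $c$ pays at most $b_{G(c)}+x_{G(c)}$. The second kind pays at most $b_{G(c)}+W$. The payments of the loyal customers are given by (3). Hence

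$$P\,\mathscr R^{\lambda^\theta}(S)\le\Psi(x,\theta).\tag{6}$$

There are three cases.

- If some $x_G=W$, then $y_{G,x_G}\le-Q$, so $\Psi(x,0)\le T-1$.
- If no $x_G$ equals $W$ but (2) fails, then some cycle sum is a nonzero integer. Give that cycle $\theta_K=\pm1$ of the opposite sign, and give the other cycles $\theta_K=0$. Then $\Psi(x,\theta)\le T+(Q-1)-Q=T-1$.
- If $x$ is a solution, then $\Psi(x,\theta)=T+\sum_Gy_{G,x_G}$ for every $\theta$.

This proves (c) and the upper bound in (b).

For (a), note that every past assortment contains a tag, contains a link, or contains no list product. In row 2 this holds because $j\in\operatorname{core}(G)$ implies $j\in c$ for $c\in G$. An assortment with no list product falls under the first case above. If a tag or link is offered, then under $\lambda^0$ mass at least $Q$ buys a tag or link. Each such customer pays at least 1 less than the bound used in (6). The total payment is then at most $\Psi(x,0)-Q\le T-1$.

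**Lower bound.** Let $x$ be a solution. Let $S$ consist of all fallbacks and all $p_{G,x'}$ with $x'\ge x_G$, and take any $\lambda\in\mathcal U(v(y))$.

By Claim 1(ii), each customer in segment $c$ buys a product of some block $G'$. By Claim 1(i) and Lemma 1, $G'\preceq G(c)$. If $G'\ne G(c)$, she pays more than $b_{G(c)}+W$. If $G'=G(c)$, she pays at least $b_{G(c)}+x_{G(c)}$. A customer who is not flexible accepts no list product, so she pays at least $b_{G(c)}+W$ in either case.

Loyal customers buy their first choice whenever it is offered. By (3) and Claim 1(iii), there is a $\theta$ with

$$P\,\mathscr R^\lambda(S)\ge\Psi(x,\theta)=T+\sum_Gy_{G,x_G}.$$

This completes (b).

**Integral data.** Working down each list, choose $y^*_{G,x}-y^*_{G,x^+}\in\{0,\dots,b_G+x-1\}$ so that $w_{G,x}$ is an integer. The definition of $Q$ gives $y^*\in\mathcal Y$, and all sales are then integers. Once the lists are sorted and the blocks ordered, the whole construction takes $O(dn)$ arithmetic operations. ∎

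### A.4. Proof of Corollary 1

Take the data $v(y^*)$ and multiply all prices by $2P$. Add a product $\star$ with the odd price $2T-1$. Add one past assortment that offers every product, in which all customers buy $\star$. The other past assortments do not offer $\star$.

A model fits the new data exactly when it always ranks $\star$ first and its restriction to the other options fits the old data. Every assortment containing $\star$ thus earns $2T-1$. By Proposition 1(a), this is the best past revenue.

Among assortments without $\star$, the best worst-case revenue is at least $2T$ if the system has a solution, and at most $2T-2$ otherwise. So the system is solvable exactly when (IMP) holds, and exactly when an optimal assortment omits $\star$. ∎

## Appendix B. Proofs of Technical Results from §4

### B.1. Encoding Constraints as Sums

Consider $N$ constraints, each involving at most three variables with values in $\{0,\dots,D-1\}$, where $D\ge2$. For each variable, join consecutive constraints that contain it by a directed *wire*. Number the wires $e=0,1,\dots$, and let $\xi_e$ be the variable of wire $e$. Each constraint starts at most three wires and ends at most three.

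Split the constraints into $k$ groups, some of which may be empty. For an assignment $\phi$ to the variables of group $c$, put

$$\langle\phi\rangle_c=\sum_{e\text{ starts in }c}D^e\phi(\xi_e)-\sum_{e\text{ ends in }c}D^e\phi(\xi_e).$$

**Lemma 3.** *Assignments $\phi_c$ to the groups satisfy $\sum_c\langle\phi_c\rangle_c=0$ exactly when they are restrictions of one global assignment. If each group is a single constraint and no variable occurs in exactly one constraint, then each map $\phi\mapsto\langle\phi\rangle_c$ is injective.*

*Proof.* Suppose $\sum_eD^e\delta_e=0$ for integers $|\delta_e|<D$. Then every $\delta_e$ is zero, since the first nonzero one would have to be divisible by $D$. For the first statement, let $\delta_e$ be the difference between the values at the two ends of wire $e$. For the second, apply the same observation to $\langle\phi\rangle_c-\langle\phi'\rangle_c$. Every variable of $c$ has a wire with exactly one end in $c$. ∎

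### B.2. Published Results Used

The *psd rank* of a nonnegative matrix is the least $\kappa$ such that its entries can be written as $\operatorname{tr}(U_iU'_j)$, with all $U_i,U'_j$ positive semidefinite of order $\kappa$.

**Fact 1** (Gouveia et al. 2013, Fiorini et al. 2015). Suppose a polytope is an affine image of a set defined by a linear matrix inequality of order $\kappa$ and linear equations. Then every matrix of slacks of valid inequalities at points of the polytope has psd rank at most $\kappa+1$.

**Fact 2** (Lee et al. 2015, Theorem 1.8). Let $\omega\ge1$ be an integer. Suppose $f:\{0,1\}^q\to\mathbb R_+$ is not a sum of squares of functions of degree at most $\omega$. Consider the matrix with entries $f(z_J)$, where $J$ ranges over the $q$-element subsets of $D$ coordinates and $z$ ranges over $\{0,1\}^D$. For $D\ge2q$, its psd rank is at least $C_f(D/\log D)^{\omega/2}$, where $C_f>0$ depends only on $f$.

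**Fact 3** (Grigoriev 2001, Schoenebeck 2008). There are constants $C,\delta>0$ such that, for every large $q$, some unsatisfiable system of at most $Cq$ parity equations, each on three of $q$ Boolean variables, has the following property. There is a linear functional $\tilde{\mathbb E}$ on the real functions on $\{0,1\}^q$ such that:

- $\tilde{\mathbb E}1=1$;
- $\tilde{\mathbb E}g^2\ge0$ whenever $\deg g\le\delta q$;
- for each equation, $\tilde{\mathbb E}$ vanishes on the indicator that the equation is violated.

### B.3. Proof of Theorem 1 and Corollary 2

**Upper bound.** Let $\mathcal C$ contain an optimal assortment for every $v\in\mathcal V$. Following Balas (1998), maximize $\sum_{S\in\mathcal C}v^\top\alpha^S$ subject to

$$\sum_m\alpha^S_{m,i_m}\le\rho_{\mathbf i}(S)\,\zeta_S\quad(S\in\mathcal C,\ \mathbf i\in\mathcal L),\qquad\zeta\ge0,\qquad\sum_S\zeta_S=1.$$

For fixed $\zeta$, the optimum is $\sum_S\zeta_S\min_{\lambda\in\mathcal U(v)}\mathscr R^\lambda(S)$ by (1). A term with $\zeta_S=0$ contributes zero because (1) is feasible and bounded. So this is a linear formulation, of size at most

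$$|\mathcal C|\big((n+1)^M+1\big)+2.\tag{7}$$

Sturt's collection gives the stated upper bound.

**The hard instance.** Let $k=2^{M-6}$, $q=\lfloor k/(2C)\rfloor$ and $\omega=\lfloor\delta q\rfloor$. For large $M$, Fact 3 applies and $\omega=\Omega(2^M)$. Repeat its equations so that there are exactly $k$ and each appears at least twice.

Let $f$ be the number of violated equations minus one. Then $f\ge0$ and $\tilde{\mathbb E}f=-1$. Hence $f$ is not a sum of squares of functions of degree at most $\omega$.

Now let the same $q$ variables take values in $\{0,\dots,D-1\}$, and make each equation its own group. The list of group $c$ consists of $\langle\phi\rangle_c$ for all $D^3$ assignments $\phi$ to its three variables. By Lemma 3, these numbers are distinct, and the zero-sum selections are exactly those that come from global assignments.

Let $\Pi$ be the convex hull of the indicator vectors $\chi=(\chi_{c,\phi})$ of these selections. Each such vector has exactly $k$ ones. Apply Proposition 1 to this $k$-SUM instance. It gives $M$ past assortments and $k(D^3+4)$ products. Take the largest $D$ for which the number of products is at most $n$, so that $D=\Theta(n^{1/3})$ for fixed $M$.

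**A formulation describes $\Pi$.** Let $(\mathcal F,\alpha)$ be a formulation of size $\kappa$, and let $H(y)=\max_{\chi\in\Pi}y^\top\chi$. Since $Q>k$, the unit cube lies in $\mathcal Y$. By Proposition 1(b), every $y$ in that cube satisfies

$$H(y)=P\,\Phi(v(y))-T=\max_{u\in\mathcal F}\big[\beta_0(u)+y^\top\beta(u)\big],$$

where $\beta_0$ and $\beta$ are affine maps that do not depend on $y$.

If $u$ is optimal at an interior point $y$ of the cube, then $\beta(u)$ is a subgradient of $H$ at $y$. Thus $\beta(u)$ lies in $\Pi$ and maximizes $y^\top\chi$ there. It follows that $\beta_0(u)=0$.

Let $y^0$ have all coordinates equal to $1/2$, and let

$$\mathcal F^0=\{u\in\mathcal F:\beta_0(u)+(y^0)^\top\beta(u)=k/2\}.$$

This is the optimal set at $y^0$, so $\beta(\mathcal F^0)\subseteq\Pi$. Conversely, each vertex $\chi$ is the unique maximizer over $\Pi$ for the objective $y^0+\chi/4$. An optimal $u$ for that objective has $\beta(u)=\chi$ and $\beta_0(u)=0$, and so lies in $\mathcal F^0$. By convexity, $\Pi=\beta(\mathcal F^0)$.

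**Every description of $\Pi$ is large.** For $z:\{0,\dots,D-1\}\to\{0,1\}$, consider the inequality

$$\sum_{c,\phi}\mathbb I\{z\circ\phi\text{ satisfies equation }c\}\,\chi_{c,\phi}\le k-1.$$

At the vertex given by a global assignment $\phi$, its slack is $f(z\circ\phi)\ge0$. The inequality is therefore valid for $\Pi$. Restricting to strictly increasing maps $\phi$ gives the matrix of Fact 2. Facts 1 and 2 yield

$$\kappa+1\ge C_f(D/\log D)^{\omega/2}.$$

For large $n$, this gives $\kappa\ge n^{\omega/7}$, which proves Theorem 1. Corollary 2 follows by comparing this bound with (7). ∎

## Appendix C. Proofs of Technical Results from §5

### C.1. The Reduction to (OO)

Index the $k=2^d$ lists by codes, and let the integer $W$ exceed the absolute value of every entry. Add $W$ to every entry, obtaining lists $X_c\subseteq\{1,\dots,2W-1\}$ and the target $Z=kW$. Let $Y=\sum_c\sum_{x\in X_c}x$. We may assume $Y\ge Z$, since otherwise there is no solution.

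Put $b=2W$ and $a_c=2^{-\nu(c)}$, where $\nu(c)=\sum_{j\in c}2^{j-1}$. The products are as follows.

- A product $h$ has price 4 and the empty code.
- For $x\in X_c$, a list product $p_{c,x}$ has code $c$ and price $3-a_c/(b+x)$.
- A tag $t_c$ has code $c$, and a product $g$ has the empty code. These have distinct prices in $(0,1]$.

All prices are distinct, because $a_c/(b+x)$ lies in $(a_c/(2b),a_c/b)$ and these intervals are disjoint.

The reference population has, for each $c$, $b$ *tag customers* who rank $t_c$ and then all list products with code $c$. For each $x\in X_c$, it has $x$ *list customers* who rank $p_{c,x}$ and then $g$. All but $Z$ of the list customers rank $h$ third. The other $Z$ do not accept $h$.

The $d+4$ past assortments are:

1. all products;
2. for each $j\le d$, the products whose code contains $j$;
3. $g$, $h$ and all tags;
4. $g$ and $h$;
5. $h$ alone.

Their sales do not depend on which $Z$ list customers reject $h$.

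Consider any consistent model. Classify customers as tag or list customers by their first choice, and let segment $c$ consist of those whose first choice has code $c$. As in Claim 1, items 1 and 2 fix the masses and show that segment $c$ accepts only codes contained in $c$.

In item 3, the tag customers buy their tags, so all list customers buy $g$. They therefore account for all sales in item 4, and no tag customer accepts $h$. By item 5, mass exactly $Z$ of list customers rejects $h$.

Fix an assortment $S$, and define a customer's *loss* as 4 minus her payment. Let $z_c$ be the mass of list customers in segment $c$ who do not buy $h$. Then $\sum_cz_c\ge Z$, and mass $b+z_c$ in segment $c$ does not buy $h$.

For these customers, every possible outcome other than a list product with code $c$ has loss greater than $1+a_c/b$. Indeed, a tag, $g$ or no purchase loses at least 3. A list product with code $c'\subsetneq c$ loses more than $1+a_{c'}/(2b)\ge1+a_c/b$.

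If $S$ has no list product with code $c$, the loss of segment $c$ therefore exceeds $b+z_c+a_c$. Otherwise, let $x_c$ be the largest $x$ with $p_{c,x}\in S$. Customers with that first choice buy it, so $z_c\ge x_c$. The loss of segment $c$ is then at least

$$(b+z_c)\Big(1+\frac{a_c}{b+x_c}\Big)\ge b+z_c+a_c,$$

with equality only if $z_c=x_c$. The total loss is thus at least $kb+Z+\sum_ca_c$. Equality requires that every $x_c$ exist and that $\sum_cx_c=Z$.

Conversely, suppose $\sum_cx_c=Z$. Offer $h$ and the products $p_{c,x_c}$. Take the reference population in which the list customers who reject $h$ are exactly those with these first choices. Its total loss equals the bound. Hence the optimal value of (OO), or any optimal assortment, decides the $k$-SUM instance. ∎

### C.2. Proof of Theorem 2

Lemma 2 and Corollary 1 give the reduction to (IMP) and (RO), with $n_0+4k+1$ products. Appendix C.1 gives the reduction to (OO), with $n_0+k+2$ products. The numbers produced have $O(\Lambda+k)$ bits. For fixed $k$, both reductions take time $n_0\,\mathrm{poly}(\Lambda)$. This proves (a).

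For (b), we reduce from the W[1]-hard problem of finding a $q$-clique in a graph on $D$ vertices. Use $q$ variables whose values are vertices, and an adjacency constraint for each pair of variables. Make each constraint its own group, and add empty groups until the number of groups is a power of two $k=O(q^2)$. List $\langle\phi\rangle_c$ for the assignments that satisfy group $c$.

By Lemma 3, this $k$-SUM instance is solvable exactly when a clique exists. It has polynomial size, and the reductions above use $O(\log q)$ past assortments. ∎

## Appendix D. Proofs of Technical Results from §6

### D.1. A Cycle System with Small Numbers

**Lemma 4.** *Consider a 3-CNF formula with $N$ clauses, and let $k=2^s$ with $s\ge1$. Put $\Delta=3\lceil N/k\rceil$ and $\tau=\lceil\log_2(s+1)\rceil$. In time polynomial in $N$, $k$ and $2^\Delta$, one can either conclude that the formula is unsatisfiable or construct a cycle system that is solvable exactly when the formula is satisfiable. The system has dimension $s+\tau+3$, has $|V|=6\cdot2^{s+\tau}$, and has entries of absolute value less than $2^{10\Delta}$.*

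*Proof.* Split the clauses into groups of size at most $\lceil N/k\rceil$, indexed by $z\in\{0,1\}^s$. Introduce wires as in Appendix B.1. Each group has at most $\Delta$ variables, starts at most $\Delta$ wires, and ends at most $\Delta$ wires.

*The network.* Its vertices are $\{0,1\}^\tau\times\{0,1\}^s$, and its edges are given by three involutions. The maps $\mu_1,\mu_2$ of Appendix A.2 act on the first component. Let $g_1,\dots,g_{2^\tau}$ list that component's values in order around their cycle. The map $\mu_3$ sends $(g_j,z)$ to the vertex obtained by flipping bit $\min\{j,s\}$ of $z$.

*Routing.* For a wire from group $z$ to group $z'$, place a tail token at $(g_1,z)$ and a head token at $(g_1,z')$. We move the tokens in rounds $j=1,\dots,s$. At the start of round $j$:

- all tokens have first component $g_j$;
- the two tokens of each wire agree in the first $j-1$ bits of the second component;
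- each vertex holds at most $\Delta$ tail tokens and at most $\Delta$ head tokens.

Form a bipartite multigraph with a copy of the $\mu_3$-pairs at $g_j$ on each side. Each wire joins the pair holding its tail to the pair holding its head. The maximum degree is at most $2\Delta$, so König's theorem gives, in polynomial time, a proper edge coloring with $2\Delta$ colors.

For wires with one of the first $\Delta$ colors, set bit $j$ of both tokens to 0. For the other wires, set it to 1. Each token moves along at most one $\mu_3$-edge, and each vertex again holds at most $\Delta$ tokens of each kind. If $j<s$, move every token to first component $g_{j+1}$. After round $s$, the two tokens of each wire coincide. Every vertex has been visited by at most $4\Delta$ tokens.

*Local assignments.* The *bag* of a vertex consists of the variables of the wires whose tokens visit it. The bag of $(g_1,z)$ also includes the variables of group $z$. Each bag has at most $5\Delta$ variables, and the vertices whose bags contain a given variable form a connected subgraph.

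An assignment to the bag of $(g_1,z)$ is *admissible* if it satisfies the clauses of group $z$. At the other vertices, every assignment is admissible. By connectivity, the formula is satisfiable exactly when admissible assignments can be chosen that agree on shared variables across every edge.

Let $D=2^{5\Delta}$. Label the admissible assignments at each vertex of even parity by distinct elements of $\{0,\dots,D-1\}$. At each vertex of odd parity, use distinct elements of $\{0,D,\dots,(D-1)D\}$. Every edge joins an even vertex to an odd one, so the difference of the labels at its ends determines both labels.

*The cycle system.* Let $V$ consist of the triples $(u,a,i)$, where $u$ is a vertex, $a\in\{1,2,3\}$ is written with two bits, and $i\in\{0,1\}$.

- The pairing $\mathcal E_1$ flips $i$.
- The pairing $\mathcal E_2$ replaces $u$ by $\mu_a(u)$.
- The partition $\mathcal G$ has a block $G_u=\{(u,a,0):a=1,2,3\}$ for each $u$, and its other blocks are singletons.

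All three partitions are readable. For $\mathcal E_1$, read everything except $i$. For $\mathcal G$, read $u$ and $i$, and read $a$ only if $i=1$. For $\mathcal E_2$, first read $a$ and $i$. If $a\le2$, read the second component of $u$ and apply the tree of Appendix A.2 to the first. If $a=3$, read the first component, and then all bits of the second except the one that $\mu_3$ flips.

The list of $G_u$ is the set of labels at $u$. For even $u$ and $u'=\mu_a(u)$, the list of $(u',a,1)$ is $\{0\}$. The list of $(u,a,1)$ consists of all differences $x-x'$ between labels of agreeing assignments at $u$ and $u'$. If any list is empty, the formula is unsatisfiable.

The cycles are the sets $\{u,u'\}\times\{a\}\times\{0,1\}$. Equation (2) for such a cycle reads

$$x_{G_u}-x_{G_{u'}}=x_{\{(u,a,1)\}}.$$

It can be met exactly when the two assignments agree. All entries have absolute value less than $D^2$. ∎

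### D.2. Proof of Theorem 3

Lemma 4 and Corollary 1 produce a unary instance with at most $s+\tau+10$ past assortments and at least $3|V|=18\cdot2^{s+\tau}$ products. Hence $M\le\log_2n+6$ and $2^M=O(k\log k)$. The length of the instance and the time to construct it are polynomial in $N$, $k$ and $2^\Delta$.

For (a), let $k$ be the least power of two that is at least $\max\{2,N\}$. Then $\Delta=3$, and the reduction takes polynomial time.

For (b), let $k$ be the least power of two that is at least $\max\{2,N^{1/(2A)}\}$. The reduction takes time $2^{O(N/k)}$, and $\log L=O(N/k)$. The logarithm of the supposed running time is

$$2^{AM}+A\,2^{(1-\varepsilon)M}\log_2L=O\big(N^{1/2}\log^AN+Nk^{-\varepsilon}\log N\big)=O\big(N^{1-\varepsilon/(3A)}\big).$$

This contradicts Assumption 1.

For (OO), use the same $k$ groups of clauses. Apply Lemma 3 with $D=2$, listing the satisfying assignments of each group. This gives $k$ lists of at most $2^\Delta$ numbers with $O(N)$ bits. Appendix C.1 turns them into an instance with $2^M=O(k)$ and binary length $2^{O(N/k)}$, and the same calculation applies. ∎
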